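\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round,semicolon]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\hull}{\mathfrak{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}

\begin{document}
\title{On the existence of topologically valid depth for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nieto-Reyes and Battey defined depth for functional data through six properties. We determine exactly which combinations of the six can be attained on the $\LL_p$ spaces and on the space of continuous functions. With the norm as metric, only mappings that are constant in the evaluation point have all six. Once distance invariance is asked of the ordering rather than of the depth values, all six are attained by an explicit depth, for every probability measure and without moment or symmetry assumptions. On $\LL_p$, $1<p<\infty$, the same depth has all six properties, with invariance of the values, when the norm metric is truncated at any finite level. The construction rests on a weakly continuous location functional whose departure from equivariance under a linear contraction is bounded by the accompanying decrease in a scale functional.
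\end{abstract}

\section{Introduction}

A depth orders the elements of a function space from the centre of a distribution outwards. \citet{NRB16} proposed that the name be reserved for mappings with six properties: distance invariance (P-1), maximality at a centre of symmetry (P-2), strict decrease from the deepest point (P-3), upper semi-continuity (P-4), receptivity to the width of the convex hull (P-5) and weak continuity in the distribution (P-6). Their main results test six constructions against this list. The best, the $h$-depth of \citet{Cuevas07}, is credited with five properties under conditions on the distribution, and the existence of a depth with all six is left open.

This paper settles the existence question on $\LL_p$ and on the space $\cC$ of continuous functions. Theorem \ref{thmMain} gives a depth that satisfies P-2 to P-6 at \emph{every} distribution and whose ordering is distance invariant. Its continuity in the distribution is uniform over the whole function space. On $\LL_p$, $1<p<\infty$, it has all six properties for a metric that agrees with the norm up to any prescribed distance (Corollary \ref{corSix}).

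For the norm itself, invariance of the ordering cannot be improved to invariance of the values. Theorem \ref{thmClass} decides, for each of the $64$ subsets of the six properties, whether it can be attained. The essential obstruction is the pair P-1, P-5, and the only others are caused by distributions with a very large atom. In particular, the six-property statements of \citet{NRB21} and \citet{NRA22} cannot be realised with the $\LL_p$ norm; see Section \ref{secObstructions}.

Section \ref{secBack} reviews earlier work and fixes the meaning of the six properties. The new depth is introduced in Section \ref{secConstruction}, and the compatibility of the properties is studied in Section \ref{secCompat}. Proofs are collected in Section \ref{secProofs}.

\section{Background and notation}\label{secBack}

\subsection{Development of the problem}

The axiomatic approach to multivariate depth is due to \citet{Liu90} and \citet{Zuo00}. Its functional version in \citet{NRB16} was examined by \citet{GN17}, who showed that some of the properties are too demanding for common depths and proposed adaptations. The properties were slightly weakened in \citet{NRB17}.

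The closest existence results concern the metric depth of \citet{NRB21} and its randomised version in \citet{NRA22}. We follow the account in the latter paper, which also restates the amended properties. The metric depth is $\{1+d(x,\Theta)/d(\vartheta,\vartheta')\}^{-1}$, where $\Theta$ is a set of centres of metric symmetry within the support and $d(\vartheta,\vartheta')$ is a normalising distance. The six properties are asserted under two assumptions: that the normalising distance is weakly continuous, and that the metric has a strict monotonicity which the supremum norm lacks. For the unnormalised version, P-2 to P-6 are asserted at symmetric distributions \citep[Corollary 3.10]{NRA22}. These centres are of median type. For a distribution on two points they jump from one point to the other as the masses cross $1/2$, so they are not weakly continuous at every distribution.

\subsection{The framework}

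Throughout, $\F$ is a real separable Banach space of dimension at least two, and $d(x,y)=\|x-y\|$ unless stated otherwise. We call $\F$ a \emph{standard space} if it is $\LL_p[0,1]$, $1\le p<\infty$, or $\cC[0,1]$ with the supremum norm. Lebesgue measure is $\lambda$, the constant function one is $\one$, and $I_H$ is the indicator of $H$. In $\LL_p$, pointwise statements hold almost everywhere.

The set of Borel probability measures (laws) on $\F$ is $\cP$, and $\pi$ is the Prohorov metric. If $X\sim P$, the law of $f(X)$ is $fP$; the laws $\alpha P$ and $aP+y$ are defined likewise. Let $m(P)=\max_xP\{x\}$ and
\[
\cP_b=\{P\in\cP: m(P)<b\},\qquad 0<b\le1.
\]
Thus $\cP_1$ omits only the point masses. A \emph{domain} is $\cP$ or one of the $\cP_b$. A point is \emph{deepest} for $P$ if it maximises $D(\cdot,P)$.

A \emph{similarity} is a map $f:\F\to\F$, not necessarily onto, with $d(f(x),f(y))=a_fd(x,y)$ for all $x,y$ and some $a_f>0$. On a standard space, the envelopes $L$ and $U$ of $P$ are the pointwise infimum and supremum over a countable dense subset of its support, and $w=U-L$ is its \emph{width}. The convex hull $\hull(P)$ of \citet{NRB16} may be read as the segment joining $L$ to $U$ or as the band $\{x\in\F:L\le x\le U\}$. Our results hold for either choice. We call $P$ \emph{regular} if $L$ and $U$ are bounded elements of $\F$ and $\inf w>0$.

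\subsection{The six properties}

For a real-valued mapping $D(x,P)$, with $P$ ranging over a domain, the properties are as follows.
\begin{enumerate}
\item[P-1.] $D(f(x),fP)=D(x,P)$ for every affine similarity $f$.
\item[P-2.] If $X-\theta$ and $\theta-X$ have the same law, then $\theta$ is deepest.
\item[P-3.] If $z$ is deepest, $y\notin\{x,z\}$ and $\max\{d(y,z),d(y,x)\}<d(x,z)$, then $D(x,P)<D(y,P)<D(z,P)$.
\item[P-4.] $D(\cdot,P)$ is upper semi-continuous.
\item[P-5.] $D(x,P)<D(\alpha x,\alpha P)$ if $x\in\hull(P)$ is not deepest and the function $\alpha$ lies in $(0,1)$ on $L_\delta$ and equals one elsewhere. Here $L_\delta$ is a largest subset of $[0,1]$ over which the hull has diameter at most $\delta$, with $\inf w\le\delta<\|w\|$ and $0<\lambda(L_\delta)<1$.
\item[P-6.] $D(x,\cdot)$ is weakly continuous for every $x$.
\end{enumerate}
The following ordinal version of P-1 is suggested in \citet[Section 3.2]{NRB16}.
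\begin{enumerate}
\item[P-1O.] $D(x,P)<D(y,P)$ if and only if $D(f(x),fP)<D(f(y),fP)$, for every affine similarity $f$.
\end{enumerate}

Affine similarities are the ones considered in the proofs of \citet{NRB16}, and on $\LL_p$, $1<p<\infty$, there are no others (Lemma \ref{lemAffine}). That paper leaves the notion of symmetry in P-2 open, and we have taken central symmetry. Proposition \ref{propReadings} explains both choices. Their variant P-2G asks that $D(\cdot,P)$ be non-constant and maximal at zero for centred stationary Gaussian processes with continuous paths.

The amendments of \citet{NRB17} impose P-3 only when the deepest point is unique, relax P-4, and exempt $x=0$ and $\delta=0$ from P-5. Unless stated otherwise, P-3 and P-4 have their original, stronger, meaning. Since P-5 admits several readings, we enclose it between two precise statements.

\begin{definition}\label{defP5}
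The \emph{strong form} of P-5 requires
\begin{equation}\label{eqP5}
D(x,P)<D(\alpha x,\alpha P)
\end{equation}
for all $x\in\F$, all $P$, and all $\alpha\in\F$ with $0<\alpha\le1$ and $\lambda\{\alpha<1,\,w>0\}>0$. The \emph{weak form} requires \eqref{eqP5} only when
\begin{itemize}
\item[(i)] $P$ is regular and $x\in\hull(P)\setminus\{0\}$ is not deepest;
\item[(ii)] $\alpha\in\F$, $1/2\le\alpha\le1$, and $H:=\{\alpha<1\}$ equals $\{w<t\}$ for some $t$ with $\lambda\{w=t\}=0$;
\item[(iii)] $0<\lambda(H)<1$, and both $t$ and $\|wI_H\|$ lie in $(\inf w,\|w\|)$.
\end{itemize}
\end{definition}

In the weak form, $H$ agrees with $L_\delta$ up to a null set, with $\delta=\|wI_H\|$ if the diameter is measured in norm and $\delta=t$ if it is measured pointwise. Null sets must be ignored for P-5 to have content on $\cC$, where $\{\alpha<1\}$ is open and $\{w\le\delta\}$ is closed. The strong form covers every case of P-5 except that in which $w=0$ almost everywhere on $L_\delta$. We discard that case throughout: if all curves vanish on $L_\delta$, then $\alpha$ fixes $P$ and its hull, and \eqref{eqP5} reads $D(x,P)<D(x,P)$. \emph{Existence is always proved for the strong form, and non-existence for the weak form.}

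\section{Construction of a functional depth}\label{secConstruction}

Fix $1/2<c<\beta<1$, and put
\[
\gamma=\beta(\beta-c),\qquad \ell=-\log(2c-1),\qquad K=\ell/\gamma .
\]
For $X\sim P$ and $t>0$, let
\[
h_{P,t}(x)=\EE\, e^{-\|x-X\|/t},\qquad W_{P,t}(x)=(h_{P,t}(x)-c)_+,\qquad \Phi_P(t)=\EE\, W_{P,t}(X).
\]

\begin{definition}\label{defDepth}
The scale of $P$ is $s(P)=\inf\{t>0:\Phi_P(t)>\gamma\}$. It is finite, and it is positive exactly when $m(P)<\beta$ (Lemma \ref{lemBasic}). The centre of $P$ is
\[
z(P)=\gamma^{-1}\,\EE\bigl[W_{P,s(P)}(X)\,X\bigr]\quad\text{if }m(P)<\beta,
\]
and is otherwise the unique atom of mass at least $\beta$. On a standard space, define
\[
D_*(x,P)=\bigl\{1+\|x-z(P)\|+Ks(P)+G(P)\bigr\}^{-1},\qquad G(P)=1-\EE\, e^{-N(X-X')}.
\]
Here $X,X'\sim P$ are independent, and $N$ is the $\LL_p$ norm if $\F=\LL_p$ and the $\LL_1$ norm if $\F=\cC$.
\end{definition}

\begin{theorem}\label{thmMain}\emph{[A depth for every distribution].}
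On every standard space and on the whole of $\cP$, the mapping $D_*$ satisfies P-1O, P-2, P-2G, P-3, P-4, the strong form of P-5, and P-6. On $\LL_p$ it also satisfies P-1 for all affine similarities with $a_f=1$. Moreover, for every $P$,
\begin{equation}\label{eqUniform}
\sup_{x\in\F}|D_*(x,Q)-D_*(x,P)|\to0\quad\text{as }\pi(Q,P)\to0.
\end{equation}
If $m(P)\ne\beta$, this supremum is at most $C_P\,\pi(Q,P)$ for all $Q$, with $C_P<\infty$.
\end{theorem}

\begin{corollary}\label{corSix}\emph{[All six properties].}
Let $1<p<\infty$ and $0<R<\infty$, and equip $\LL_p$ with the metric $d_R(x,y)=\min\{\|x-y\|,R\}$. Then $D_*$ satisfies P-1 to P-6 on the whole of $\cP$, with P-1 holding for every similarity of $d_R$.
\end{corollary}

Both results rest on the next theorem, which holds in any separable Banach space.

\begin{theorem}\label{thmLoc}\emph{[Centre and scale].} Let $P\in\cP$.
\begin{itemize}
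\item[(i)] $z(fP)=f(z(P))$ and $s(fP)=a_fs(P)$ for every affine similarity $f$.
\item[(ii)] If $A:\F\to\F$ is affine and $\|Ax-Ay\|\le\|x-y\|$ for all $x,y$, then
\begin{equation}\label{eqContraction}
\|z(AP)-Az(P)\|\le K\{s(P)-s(AP)\}.
\end{equation}
\item[(iii)] $\|z(Q)-z(P)\|+|s(Q)-s(P)|\to0$ as $\pi(Q,P)\to0$. If $m(P)\neq\beta$, this quantity is $O(\pi(Q,P))$.
\item[(iv)] For $0\le\epsilon<1-\beta$, both $z$ and $s$ are bounded on $\{(1-\epsilon)P+\epsilon P':P'\in\cP\}$.
\end{itemize}
\end{theorem}

\subsection{Discussion of the construction}

The ingredients have precedents. The function $h_{P,t}$ is an $h$-depth with the Laplace kernel. Means weighted or trimmed by depth are studied by \citet{ZCH04}, \citet{Cuevas07} and \citet{Gervini12}. The equation $\Phi_P(s)=\gamma$ is modelled on an M-estimator of scale, and the convention at a large atom is the one used for univariate $t$ functionals in \citet{Dudley06}. The passage from an outlyingness $O$ to the depth $(1+O)^{-1}$ is standard \citep{Zuo00}.

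The new element is \eqref{eqContraction}. Property P-5 compares $P$ with $\alpha P$, so one would like the centre to commute with linear contractions as well as with isometries. However, in dimension two or more, no affine equivariant location functional is weakly continuous at all laws (\citealp{Obenchain71}; \citealp[Theorem 4]{Dudley06}). Inequality \eqref{eqContraction} bounds the failure to commute by the loss of scale. As a result, $\|x-z(P)\|+Ks(P)$ cannot increase under any affine contraction. The bounded term $G$ makes the decrease strict in P-5.

The metric $d_R$ has the same topology as the norm. Corollary \ref{corSix} holds because dilations are not similarities of $d_R$. Since Section \ref{secCompat} shows that the corollary fails for $R=\infty$, the existence of a depth with all six properties is not determined by the topology of $\F$.

\subsection{Implications for applications}

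For an empirical measure $P_n$, the centre is found from the matrix of pairwise distances by solving one monotone scalar equation and taking a weighted average. By Theorem \ref{thmLoc}(iv) its breakdown point is at least $1-\beta$, which can be taken arbitrarily close to $1/2$.

By \eqref{eqUniform}, the sample depth is strongly consistent, uniformly over $\F$, for every $P$. Suppose that partially observed curves are each reconstructed with error at most $\eta$ in norm, giving the empirical measure $\widetilde P_n$. When $m(P)\ne\beta$, the uniform error of $D_*(\cdot,\widetilde P_n)$ is at most $C_P\{\pi(P_n,P)+\eta\}$.

The depth $D_*$ ranks curves by their distance from a centre, and the terms $s$ and $G$ affect only its values. Theorem \ref{thmRadial} shows that P-3 and P-4 allow no other kind of ranking when a deepest point exists. If depth values must be free of the units of measurement, one may use instead
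\begin{equation}\label{eqDcirc}
D_\circ(x,P)=\bigl\{1+\|x-z(P)\|/s(P)\bigr\}^{-1},\qquad P\in\cP_\beta .
\end{equation}
This gives the same ranking and exchanges P-5 for P-1. Table \ref{tab} summarises the position.

\begin{table}[ht]
\caption{Properties of the two constructions.}\label{tab}
\begin{center}
\begin{tabular}{|c|l|c|ccccccc|}
\hline
Depth & Space and metric & Domain & P-1 & P-1O & P-2 & P-3 & P-4 & P-5 & P-6\\
\hline
$D_*$ & $\LL_p$ or $\cC$, norm & $\cP$ & \no&\yes&\yes&\yes&\yes&\yes&\yes\\
$D_\circ$ & $\LL_p$ or $\cC$, norm & $\cP_\beta$ & \yes&\yes&\yes&\yes&\yes&\no&\yes\\
$D_*$ & $\LL_p$, $1<p<\infty$, $d_R$ & $\cP$ & \yes&\yes&\yes&\yes&\yes&\yes&\yes\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{A study of the compatibility of the six properties}\label{secCompat}

In this section the metric is the norm.

\subsection{The attainable sets of properties}

Constant mappings satisfy most of the properties and have to be set aside. We call $D$ \emph{informative} if, for at least one regular $P$ in its domain, at least one point of $\hull(P)$ is not deepest. A set $S\subseteq\{\text{P-1},\dots,\text{P-6}\}$ is \emph{attainable} on a domain if some informative mapping on that domain has every property in $S$.

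\begin{theorem}\label{thmClass}\emph{[Classification].} On a standard space, $S$ is attainable
\begin{itemize}
\item[(a)] on $\cP_b$, $0<b<1$, if and only if it does not contain the pair \{P-1, P-5\};
\item[(b)] on $\cP_1$ if and only if it contains neither \{P-1, P-5\} nor \{P-1, P-6\};
\item[(c)] on $\cP$ if and only if it contains none of \{P-1, P-5\}, \{P-1, P-6\} and \{P-1, P-3\}.
\end{itemize}
The same holds for the amended properties, except that \{P-1, P-3\} is deleted from (c).
\end{theorem}

\subsection{A property-wise analysis of the obstructions}\label{secObstructions}

It is evident that P-5 excludes invariance under multiplication by arbitrary positive functions. Property P-1 does not ask for such invariance, but it conflicts with P-5 nonetheless.

\begin{theorem}\label{thm15}\emph{[Properties P-1 and P-5].}
Let $\F$ be a standard space and let $\mathcal Q\subseteq\cP$ be closed under affine similarities. Suppose that $D$ satisfies P-1 on $\mathcal Q$, and the weak form of P-5 whenever $P$ and $\alpha P$ belong to $\mathcal Q$. Then, for every regular $P\in\mathcal Q$, every point of $\hull(P)$ is deepest.
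\end{theorem}

Restricting attention to symmetric laws therefore does not help. The laws with a centre of metric symmetry form such a class $\mathcal Q$, and it contains the uniform law on $\{-\one,0,\one\}$. At this law the deepest points of the metric depth lie in the support and do not exhaust the hull. Hence, on a standard space, no choice of the normalising distance gives the metric depth both P-1 and P-5.

One might try to escape by keeping only invariance under changes of origin and units,
\begin{equation}\label{eqUnits}
D(ax+y,aP+y)=D(x,P),\qquad a>0,\ y\in\F.
\end{equation}
In the presence of P-6 this also fails.

\begin{theorem}\label{thm156}\emph{[Changes of units and Property P-6].}
Let $\F$ be a standard space and let $D$ satisfy \eqref{eqUnits} and P-6 on a domain.
\begin{itemize}
\item[(i)] If $D$ satisfies the weak form of P-5, then $D(\cdot,P)$ is constant for every $P$.
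\item[(ii)] If the domain is $\cP_1$ or $\cP$, then $D$ is constant.
\end{itemize}
\end{theorem}

A constant $D(\cdot,P)$ violates P-3. Thus no mapping on any domain has the six original properties. Any mapping with the six amended properties is constant in $x$, and so violates P-2G.

The next result gives an exact form to the restrictiveness of P-3; compare \citet{GN17}.

\begin{theorem}\label{thmRadial}\emph{[Properties P-3 and P-4].}
Let $z$ be deepest for $P$. Then P-3 holds at $P$ if and only if $D(x,P)<D(y,P)$ whenever $\|y-z\|<\|x-z\|$. Properties P-3 and P-4 both hold at $P$ if and only if $D(x,P)=g(\|x-z\|)$ for a strictly decreasing, left-continuous function $g$.
\end{theorem}

\begin{corollary}\label{corH}
On $\LL_2$, for every bandwidth, the Gaussian kernel $h$-depth violates P-3 at every $P\in\cP_1$ for which it has a deepest point.
\end{corollary}

Lemma 4.3 of \citet{NRB16} therefore does not hold as originally stated, and the $h$-depth cannot replace $D_*$ in Theorem \ref{thmClass}. The content of the corollary is the generality of the failure; no priority is claimed for the fact that it can occur. Finally, we return to our readings of P-1 and P-2.

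\begin{proposition}\label{propReadings} Let the domain be $\cP$.
\begin{itemize}
\item[(i)] No mapping satisfying P-3 and P-6 is maximal at every unique centre of halfspace symmetry.
\item[(ii)] On $\cC$, no mapping satisfying P-2 and P-3 satisfies P-1O for all similarities, affine or not.
\end{itemize}
\end{proposition}

\section{Proofs}\label{secProofs}

We write $W\cdot P$ for the measure with density $W$ with respect to $P$, and $\bar\mu$ for the Bochner mean of a law $\mu$ with bounded support.

\begin{lemma}\label{lemBasic} Let $P\in\cP$.
\begin{itemize}
\item[(a)] The set $\{W_{P,t}>0\}$ has diameter at most $\ell t$.
\item[(b)] If $0<t'\le t$, then $0\le W_{P,t}-W_{P,t'}\le1-t'/t$.
\item[(c)] $s(P)$ is finite, and is positive if and only if $m(P)<\beta$. For $t>0$, the sign of $\Phi_P(t)-\gamma$ is that of $t-s(P)$.
\end{itemize}
\end{lemma}

\begin{proof}[\scshape Proof]
(a) Since $e^{-a}+e^{-b}\le1+e^{-a-b}$ for $a,b\ge0$, the triangle inequality gives
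\[
h_{P,t}(x)+h_{P,t}(y)\le1+e^{-\|x-y\|/t}.
\]
If both terms on the left exceed $c$, then $\|x-y\|<\ell t$.

(b) For $q=t'/t$ and $u\in[0,1]$, concavity gives $u\le u^q\le1-q+qu$, so $0\le u^q-u\le1-q$. Take $u=e^{-\|x-X\|/t'}$ and integrate. The map $r\mapsto(r-c)_+$ is non-decreasing and 1-Lipschitz.

(c) By (b), $\Phi_P$ is continuous and non-decreasing. Its limit at infinity is $1-c>\gamma$. As $t\downarrow0$, $h_{P,t}(x)\to P\{x\}$, and at most one atom has mass above $c$. Hence $\Phi_P(0+)=m(P)(m(P)-c)_+$, which is below $\gamma$ exactly when $m(P)<\beta$. If $P$ is a point mass, then $\Phi_P\equiv1-c$. Otherwise $h_{P,t}(x)$ is strictly increasing in $t$ for every $x$, so $\Phi_P$ is strictly increasing wherever it is positive. The assertions follow.
\end{proof}

Define the law $\mu_P=\gamma^{-1}W_{P,s(P)}\cdot P$ if $s(P)>0$, and let $\mu_P$ be the point mass at the largest atom otherwise. It has bounded support by Lemma \ref{lemBasic}(a), so $z(P)=\bar\mu_P$ is well defined. In both cases,
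\begin{equation}\label{eqDom}
\gamma\mu_P\le W_{P,t}\cdot P\qquad\text{for all }t>0\text{ with }t\ge s(P).
\end{equation}
For $s(P)>0$ this is Lemma \ref{lemBasic}(b). For $s(P)=0$, the right side gives the atom a mass of at least $m(P)(m(P)-c)\ge\gamma$.

\begin{lemma}\label{lemMeans}
If $\mu$ and $\mu'$ are laws with $\gamma\mu\le W_{Q,t}\cdot Q$ and $\gamma\mu'\le W_{Q,t}\cdot Q$, then
\[
\|\bar\mu-\bar\mu'\|\le\ell t\,\min\{1,(\Phi_Q(t)-\gamma)/\gamma\}.
\]
\end{lemma}

\begin{proof}[\scshape Proof]
Let $\tau\le1$ be the mass of $(\mu-\mu')_+$. Then $\mu-\mu'=\tau(\nu-\nu')$ for laws $\nu,\nu'$ carried by $\{W_{Q,t}>0\}$. By Lemma \ref{lemBasic}(a), $\|\bar\mu-\bar\mu'\|\le\tau\ell t$. The measure $\gamma(\mu\vee\mu')$ has mass $\gamma(1+\tau)$ and is dominated by $W_{Q,t}\cdot Q$. Hence $\gamma(1+\tau)\le\Phi_Q(t)$.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thmLoc}]
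\emph{Part (i).} We have $h_{fP,a_ft}(f(x))=h_{P,t}(x)$. Hence $s(fP)=a_fs(P)$ and $\mu_{fP}=f\mu_P$. Means commute with continuous affine maps.

\emph{Part (ii).} Put $Q=AP$, $s=s(P)$ and $s'=s(Q)$. Since $A$ does not increase distances,
\begin{equation}\label{eqWmono}
W_{Q,t}(Ax)\ge W_{P,t}(x)\qquad\text{for all }x\text{ and }t.
\end{equation}
Thus $\Phi_Q\ge\Phi_P$ and $s'\le s$. If $s=0$, then $Az(P)$ is an atom of $Q$ of mass at least $\beta$, and both sides of \eqref{eqContraction} vanish.

Let $s>0$. By \eqref{eqWmono}, for every Borel set $B$,
\[
\gamma(A\mu_P)(B)=\EE[I_B(AX)W_{P,s}(X)]\le\EE[I_B(AX)W_{Q,s}(AX)]=(W_{Q,s}\cdot Q)(B).
\]
By \eqref{eqDom}, also $\gamma\mu_Q\le W_{Q,s}\cdot Q$. Lemma \ref{lemMeans} yields
\[
\|z(Q)-Az(P)\|\le\ell s\,\min\{1,(\Phi_Q(s)-\gamma)/\gamma\}.
\]
If $s'=0$, this is at most $\ell s\le K(s-s')$. If $s'>0$, Lemma \ref{lemBasic} gives $\Phi_Q(s)-\gamma=\Phi_Q(s)-\Phi_Q(s')\le1-s'/s$, and the bound is again at most $K(s-s')$.

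\emph{Part (iii).} Now let $Q$ be arbitrary, and again write $s=s(P)$ and $s'=s(Q)$. For any $\eta>\pi(P,Q)$, Strassen's theorem \citep[Corollary 11.6.4]{Dudley02} provides $X\sim P$ and $Y\sim Q$ with $\Pr(\|X-Y\|>\eta)\le\eta$. The functions $e^{-\|x-\cdot\|/t}$ and $W_{P,t}$ take values in $[0,1]$ and are $(1/t)$-Lipschitz. Therefore
\begin{equation}\label{eqPerturb}
\sup_x|h_{Q,t}(x)-h_{P,t}(x)|\le\eta(1+1/t),\qquad|\Phi_Q(t)-\Phi_P(t)|\le2\eta(1+1/t).
\end{equation}
With Lemma \ref{lemBasic}(c), this shows that $s'\to s$ as $\eta\to0$. We next prove that, for small $\eta$,
\begin{equation}\label{eqZbound}
\|z(Q)-z(P)\|\le C(\eta+|s'-s|),
\end{equation}
where $C$ does not depend on $Q$ or $\eta$.

Suppose $s=0$, and put $\kappa=(\beta-c)/3$ and $t=\max\{s',\eta/\kappa\}$. For $\eta<\kappa$, \eqref{eqPerturb} gives $h_{Q,t}(z(P))\ge\beta-2\kappa>c$. So $z(P)$ belongs to $\{W_{Q,t}>0\}$, a set that carries $\mu_Q$ by \eqref{eqDom}. Hence $\|z(Q)-z(P)\|\le\ell t$, which gives \eqref{eqZbound}.

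Suppose $s>0$, and fix $x_0$ with $W_{P,s}(x_0)>0$. For small $\eta$ we have $0<s'\le2s$ and, by \eqref{eqPerturb} and Lemma \ref{lemBasic}(b),
\[
\Delta:=\sup_x|W_{Q,s'}(x)-W_{P,s}(x)|\le\eta(1+1/s)+|s'-s|/s .
\]
So $W_{Q,s'}(x_0)>0$ for small $\eta$, and both weights then vanish outside the ball of radius $2\ell s$ about $x_0$. The function $g(x)=W_{P,s}(x)(x-x_0)$ has norm at most $\ell s$. It is $(1+\ell)$-Lipschitz: unless $g(x)=g(y)=0$, we may assume that $W_{P,s}(x)>0$ and use
\[
g(x)-g(y)=\{W_{P,s}(x)-W_{P,s}(y)\}(x-x_0)+W_{P,s}(y)(x-y).
\]
Now
\[
\gamma\{z(Q)-z(P)\}=\EE\bigl[\{W_{Q,s'}(Y)-W_{P,s}(Y)\}(Y-x_0)\bigr]+\EE[g(Y)-g(X)].
\]
The right side has norm at most $2\ell s\Delta+(1+\ell+2\ell s)\eta$. This proves \eqref{eqZbound}, and with it continuity at every $P$.

It remains to show that $|s'-s|=O(\eta)$ when $m(P)\ne\beta$, since we may then let $\eta\downarrow\pi(P,Q)$. If $m(P)>\beta$, then $s=0$ and $\Phi_P\ge\gamma+3\rho$ for some $\rho>0$. For $2\eta<\rho$, \eqref{eqPerturb} gives $\Phi_Q(2\eta/\rho)>\gamma$, so $s'\le2\eta/\rho$.

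If $m(P)<\beta$, choose $t_0\in(0,s)$ with $\Phi_P(t_0)>0$. The set $B=\{W_{P,t_0}>0\}$ has positive probability. For $t_0\le t\le t'$,
\[
\Phi_P(t')-\Phi_P(t)\ge\Psi(t')-\Psi(t),\qquad\text{where }\Psi(t)=\int_Bh_{P,t}\,dP.
\]
The derivative $\Psi'(t)=t^{-2}\int_B\EE[\|x-X\|e^{-\|x-X\|/t}]P(dx)$ is continuous, and it is positive because $P$ is not a point mass. It therefore exceeds some $\rho>0$ on $[t_0,2s]$. With $C'=3(1+1/t_0)/\rho$, \eqref{eqPerturb} gives $\Phi_Q(s-C'\eta)<\gamma<\Phi_Q(s+C'\eta)$ for small $\eta$. Hence $|s'-s|\le C'\eta$.

\emph{Part (iv).} For $Q=(1-\epsilon)P+\epsilon P'$ we have
\[
h_{Q,t}(0)\ge(1-\epsilon)h_{P,t}(0),\qquad\Phi_Q(t)\ge(1-\epsilon)\,\EE\bigl((1-\epsilon)h_{P,t}(X)-c\bigr)_+.
\]
As $t\to\infty$, these lower bounds tend to $1-\epsilon>c$ and $(1-\epsilon)(1-\epsilon-c)>\gamma$. So there is a $t$, independent of $P'$, with $s(Q)\le t$ and $W_{Q,t}(0)>0$. By \eqref{eqDom} and Lemma \ref{lemBasic}(a), $\|z(Q)\|\le\ell t$.
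\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thmMain}]
\emph{Properties P-3 and P-4.} $D_*(x,P)$ is a continuous, strictly decreasing function of $\|x-z(P)\|$.

\emph{Invariance.} By Theorem \ref{thmLoc}(i), $\|f(x)-z(fP)\|=a_f\|x-z(P)\|$, which gives P-1O. If $a_f=1$ and $\F=\LL_p$, then $s$ and $G$ are unchanged as well.

\emph{Properties P-2 and P-2G.} If $P$ is invariant under $x\mapsto2\theta-x$, then $z(P)=2\theta-z(P)$. Thus $\theta$ is the unique deepest point.

\emph{Property P-5.} Multiplication by $\alpha$ is a linear contraction of $\F$. By \eqref{eqContraction},
\[
\|\alpha x-z(\alpha P)\|+Ks(\alpha P)\le\|\alpha(x-z(P))\|+Ks(P)\le\|x-z(P)\|+Ks(P).
\]
Put $H=\{\alpha<1\}$. We have $N(\alpha y)\le N(y)$, with equality only if $y=0$ almost everywhere on $H$. So $G(\alpha P)\le G(P)$. In case of equality, Fubini's theorem gives an $x_0$ for which the closed set $\{y:y=x_0\text{ a.e.\ on }H\}$ has probability one. This set contains the support of $P$, so $w=0$ almost everywhere on $H$, contrary to hypothesis. Hence $G(\alpha P)<G(P)$, and \eqref{eqP5} follows.

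\emph{Property P-6.} Since $N\le\|\cdot\|$, two independent copies of the coupling used above give $|G(Q)-G(P)|\le4\pi(Q,P)$. The supremum in \eqref{eqUniform} is thus at most
\[
\|z(Q)-z(P)\|+K|s(Q)-s(P)|+4\pi(Q,P),
\]
and Theorem \ref{thmLoc}(iii) applies. The linear bound extends from a neighbourhood of $P$ to all $Q$ because $0<D_*\le1$.
\end{proof}

The next lemma is a standard consequence of strict convexity.

\begin{lemma}\label{lemAffine}
Let $1<p<\infty$, $a>0$ and $R>0$. If $f:\LL_p\to\LL_p$ satisfies $\|f(x)-f(y)\|=a\|x-y\|$ whenever $\|x-y\|<R$, then $f$ is affine and the identity holds for all $x,y$.
\end{lemma}

\begin{proof}[\scshape Proof]
By strict convexity, the only point whose distance from each end of a segment is half its length is the midpoint. So $f$ preserves the midpoints of segments shorter than $R$. Being continuous, it is affine on each such segment. Overlapping segments show that it is affine on every line, and hence affine. The identity extends by homogeneity.
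\end{proof}

\begin{proof}[\scshape Proof of Corollary \ref{corSix}]
Let $f$ be a similarity of $d_R$. Since $d_R$ attains its maximum $R$, we have $a_f\le1$. Hence $\|f(x)-f(y)\|=a_f\|x-y\|$ when $\|x-y\|<R$, and Lemma \ref{lemAffine} applies. Taking $x$ and $y$ far apart gives $R=a_fR$. So $f$ is an affine isometry of the norm, and P-1 follows from Theorem \ref{thmMain}. Property P-3 holds because $d_R(y,z)<d_R(x,z)$ implies $\|y-z\|<\|x-z\|$. Properties P-4 and P-6 depend only on the topology. Neither P-2 nor the strong form of P-5 involves the metric.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thm15}]
Let $P\in\mathcal Q$ be regular, with $0<w_0\le w\le w_1<\infty$. We construct a linear similarity $J$ and a function $\alpha$ such that $y\mapsto\alpha Jy$ is also a similarity and the pair $(Jw,\alpha)$ satisfies (ii) and (iii) of Definition \ref{defP5}.

\emph{The space $\LL_p$.} For positive $a_1,a_2,a_3$, consider the map that sends $y$ to the function equal to $a_jy(3v-j+1)$ on $[(j-1)/3,j/3)$, $j=1,2,3$. It is a linear similarity with factor $(\sum_ja_j^p/3)^{1/p}$. Let $J$ be this map with weights $(1,M,M^2)$, where $M>3w_1/w_0$. Let $\alpha=1/2$ on $H=[0,2/3)$ and $\alpha=1$ elsewhere. Then $\alpha J$ is the map with weights $(1/2,M/2,M^2)$. For $t\in(Mw_1,M^2w_0/3)$, we have $Jw<t$ on $H$ and $Jw>t$ off $H$. Moreover,
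\[
\inf Jw\le w_1<Mw_0/3\le\|(Jw)I_H\|\le Mw_1<t<M^2w_0/3\le\|Jw\|.
\]

\emph{The space $\cC$.} Let $u$ be affine on $[0,1/2]$, with $0<u(0)<w_0/w(0)$ and $u(1/2)=1$. Put $Jy(v)=u(v)y(0)$ for $v\le1/2$ and $Jy(v)=y(2v-1)$ for $v\ge1/2$. Take $t\in(u(0)w(0),w_0)$. Then $H=\{Jw<t\}=[0,v_0)$ and $\{Jw=t\}=\{v_0\}$ for some $v_0\in(0,1/2)$, and $\inf Jw<\|(Jw)I_H\|=t<\|Jw\|$. Put $\alpha(v)=\min\{1,(1+v/v_0)/2\}$. Both $J$ and $\alpha J$ are linear isometries.

\emph{Conclusion.} In both cases, each value of $Jy$ is a positive multiple of a value of $y$. Hence $JP$ is regular, with envelopes $JL$ and $JU$, and $J\hull(P)\subseteq\hull(JP)$. Suppose that $x\in\hull(P)$ is not deepest. Let $f(y)=Jy+k\one$, with the real number $k$ chosen so that $f(x)\ne0$. The law $fP$ is regular with width $Jw$, and $f(x)\in\hull(fP)$. By P-1, $f(x)$ is not deepest for $fP$. Applying P-1 to $f$, the weak form of P-5 to $fP$, and P-1 to $\alpha f$, we obtain
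\[
D(x,P)=D(f(x),fP)<D(\alpha f(x),\alpha fP)=D(x,P),
\]
a contradiction.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thm156}]
Write $F(P)=D(0,P)$. Then $F$ is weakly continuous, $F(aP)=F(P)$ for $a>0$, and $D(x,P)=F(P-x)$.

\emph{Part (i).} The idea is that a small contamination can give the hull any shape, so that two applications of P-5 can be composed into a dilation.

Let $\mathcal N$ be the set of laws in the domain for which $0$ is not deepest. By translation invariance, it suffices to show that $\mathcal N$ is empty. By P-6, $\mathcal N$ is open in the domain. Let $\mathcal B$ be the set of laws in the domain that are supported on finitely many bounded functions. This set is dense, because bounded functions are dense in $\F$, finitely supported laws are dense in $\cP$, and each atom can be split into many nearby ones. So it suffices to show that $\mathcal B\cap\mathcal N$ is empty.

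Put $\psi(v)=\min\{1,(2-3v)_+\}$ and, for $q\in[1/2,1)$,
\[
\alpha_1=q^{\psi},\qquad\alpha_2=q^{1-\psi},\qquad u_1(v)=e^{6v},\qquad u_2(v)=e^{6(1-v)}.
\]
Then $\alpha_1\alpha_2=q$, and $H_i:=\{\alpha_i<1\}=\{u_i<e^4\}$ has measure $2/3$. In every standard space,
\[
\inf u_i=1<(e^4-1)/6\le\|u_iI_{H_i}\|\le e^4<(e^6-1)/6\le\|u_i\|.
\]
Thus $\alpha_i$ satisfies (ii) and (iii) of Definition \ref{defP5} whenever the width is a positive multiple of $u_i$.

Let $P\in\mathcal B\cap\mathcal N$, and let $M>0$ bound the absolute values of the functions in its support. Define
\[
P_{i,\epsilon}=(1-\epsilon)P+\tfrac\epsilon2(\delta_{Mu_i}+\delta_{-Mu_i}).
\]
For small $\epsilon>0$ this law lies in $\mathcal B\cap\mathcal N$. It is regular, with envelopes $\pm Mu_i$. The point $\one$ is the midpoint of the envelopes of $P_{i,\epsilon}+\one$, and is not deepest for that law. The weak form of P-5 at this point, together with translation invariance, gives
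\begin{equation}\label{eqStrict}
F(P_{i,\epsilon})<F(\alpha_iP_{i,\epsilon})\qquad\text{for all }q\in[1/2,1).
\end{equation}
Letting $\epsilon\to0$, we find that
\begin{equation}\label{eqWeak}
F(P)\le F(\alpha_iP)\qquad\text{for all }P\in\mathcal B\cap\mathcal N,\ q\in[1/2,1),\ i=1,2.
\end{equation}
Now fix one law $Q=P_{1,\epsilon}\in\mathcal B\cap\mathcal N$ as above. As $q\uparrow1$, $\alpha_1Q\to Q$ weakly, so $\alpha_1Q\in\mathcal B\cap\mathcal N$ for $q$ close to one. By \eqref{eqStrict}, and by \eqref{eqWeak} applied to $\alpha_1Q$,
\[
F(Q)<F(\alpha_1Q)\le F(\alpha_2\alpha_1Q)=F(qQ)=F(Q),
\]
a contradiction.

\emph{Part (ii).} Fix $y\ne0$, and put $k(\epsilon)=F((1-\epsilon)\delta_0+\epsilon\delta_y)$ for $0<\epsilon<1$. Let $P$ be in the domain and $a>0$. The law $(1-\epsilon)P+\epsilon\delta_{y/a}$ is in the domain and lies within Prohorov distance $\epsilon$ of $P$, whatever the value of $a$. Moreover,
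\[
F\bigl((1-\epsilon)P+\epsilon\delta_{y/a}\bigr)=F\bigl((1-\epsilon)P_a+\epsilon\delta_y\bigr)\to k(\epsilon)\quad\text{as }a\downarrow0,
\]
where $P_a$ is the law of $aX$. Hence $|F(P)-k(\epsilon)|\le\sup\{|F(Q)-F(P)|:\pi(Q,P)\le\epsilon\}$, which tends to zero with $\epsilon$. So $F(P)=\lim_{\epsilon\to0}k(\epsilon)$ does not depend on $P$.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thmRadial}]
Take $z=0$ and write $D(x)=D(x,P)$. Assume P-3, and let $0<\|y\|<\|x\|$. The unit sphere is path connected because $\dim\F\ge2$. So there is a continuous path from $x$ to $y$ along which the norm strictly decreases. Choose successive points $x=x_0,x_1,\dots,x_n=y$ on it with $\|x_{j+1}-x_j\|<\|y\|$. Then $\max\{\|x_{j+1}\|,\|x_{j+1}-x_j\|\}<\|x_j\|$, and P-3 gives $D(x_j)<D(x_{j+1})$. Hence $D(x)<D(y)$. For $y=0$, apply P-3 to $x$ and $x/2$.

Assume P-4 as well, and let $\|x\|=\|y\|>0$. Then $D(y)\ge\limsup_{r\uparrow1}D(ry)\ge D(x)$, and by symmetry $D(x)=D(y)$. So $D=g(\|\cdot\|)$ with $g$ strictly decreasing. For such $g$, upper semi-continuity is equivalent to left-continuity. Both converse statements are immediate.
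\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thmClass}]
\emph{Necessity.} Theorem \ref{thm15} excludes \{P-1, P-5\} on every domain. Theorem \ref{thm156}(ii) excludes \{P-1, P-6\} on $\cP_1$ and $\cP$. Neither theorem is affected by the amendments.

For \{P-1, P-3\} on $\cP$, let $(\tau_1,\tau_2)$ be Hilbert's curve, a continuous, measure preserving map of $[0,1]$ onto $[0,1]^2$. The bilinear map $x\otimes y=(x\circ\tau_1)(y\circ\tau_2)$ satisfies $\|x\otimes y\|=\|x\|\|y\|$ in every standard space. It is therefore a linear similarity in each argument when the other is non-zero. For $x,y\ne0$, P-1 gives
\[
D(x,\delta_0)=D(x\otimes y,\delta_0)=D(y,\delta_0).
\]
So $D(\cdot,\delta_0)$ takes at most two values and has a deepest point. The original P-3 would require at least three values.

\emph{Sufficiency.} Each mapping below has a unique deepest point at the uniform law on $n\ge2$ constant functions. This law is regular and lies in the domain for large $n$, so the mappings are informative. If $S$ omits P-1, use $D_*$. Suppose then that $S$ contains P-1.

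In case (a), choose $\beta\ge b$ and use $D_\circ$ of \eqref{eqDcirc}. It is a continuous, strictly decreasing function of $\|x-z(P)\|$, which gives P-3 and P-4. Theorem \ref{thmLoc}(i) gives P-1 and P-2, and Theorem \ref{thmLoc}(iii) gives P-6.

In case (b), $S$ contains at most P-1 to P-4. Define $D(\cdot,P)$ by \eqref{eqDcirc} with $c=2/3$ and $\beta=(3+m(P))/4$, so that $m(P)<\beta<1$. Similarities preserve $m(P)$, so P-1 to P-4 hold as before.

In case (c), extend the mapping of case (b) by setting $D(x,P)=1$ for all $x$ when $P$ is a point mass. This preserves P-1, P-2 and P-4. The amended P-3 holds too, since a point mass now has no unique deepest point.
\end{proof}

\begin{proof}[\scshape Proof of Corollary \ref{corH}]
After translating and rescaling, we may assume that the bandwidth is one and that $0$ is deepest. The $h$-depth is then a constant multiple of $e^{-\|x\|^2/2}\phi(x)$, where
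\[
\phi(x)=\EE\exp\{\langle x,X\rangle-\|X\|^2/2\}.
\]
It is continuous, so if P-3 holds at $P$, Theorem \ref{thmRadial} shows that $\phi(x)$ depends only on $\|x\|$. For an orthonormal sequence $(e_n)$ and $r>0$, bounded convergence gives $\phi(re_n)\to\phi(0)$. Hence $\phi$ is constant, and for every $x$,
\[
0=\phi(x)+\phi(-x)-2\phi(0)=2\,\EE\bigl[(\cosh\langle x,X\rangle-1)e^{-\|X\|^2/2}\bigr].
\]
Letting $x$ run through an orthonormal basis shows that $X=0$ almost surely, so $P\notin\cP_1$.
\end{proof}

\begin{proof}[\scshape Proof of Proposition \ref{propReadings}]
(i) A centre of halfspace symmetry is a point such that every closed halfspace containing it has probability at least $1/2$. For $y\ne0$ and $0<\epsilon<1/2$, the law $(\frac12+\epsilon)\delta_y+(\frac12-\epsilon)\delta_{-y}$ has $y$ as its unique such centre. By P-6, $y$ is deepest for $\frac12(\delta_y+\delta_{-y})$, and likewise so is $-y$. This contradicts Theorem \ref{thmRadial}.

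(ii) Put $f(y)(v)=(1-2v)\|y\|+2v\,y(0)$ for $v\le1/2$, and $f(y)(v)=y(2v-1)$ for $v\ge1/2$. This is an isometry of $\cC$ into itself that fixes $0$ and $\one/2$. Let $P=\frac12(\delta_{\one}+\delta_{-\one})$. By P-2, $0$ is deepest for $P$, and $\theta(v)=(1-2v)_+$ is deepest for $fP$. Since $\|\theta\|=1$ and $\|\one/2-\theta\|=1/2$, Theorem \ref{thmRadial} gives $D(\one/2,P)<D(0,P)$ but $D(f(\one/2),fP)>D(f(0),fP)$.
\end{proof}

\end{document}
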